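# On the probability of sign and ranking errors of recanting-twin path-specific effects in Gaussian models

Claude

*Autonomous unpublished manuscript*

## Abstract

Recanting-twin path-specific effects (PSEs) are identifiable substitutes for natural PSEs under intermediate confounding. In a recent simulation study, the two had opposite signs in 5% to 43% of settings. We ask whether this frequency must stay below one half, and how far any identifiable effect can lower it. We take a jointly normal intermediate confounder and a normal linear mediator, in any dimension, and draw the outcome regression from an arbitrary stationary Gaussian field. For each path through the confounder, we find the exact condition under which the twin sign is never worse than a coin toss. When the condition fails, some field makes the sign wrong with probability one.

Suppose further that the exposure leaves the covariance of the confounder unchanged, that the field is isotropic in the standardized confounder, and that the cross-world canonical correlations are at most $\rho<1$. The worst-case sign error of the twin effects is then exactly $1/2$. Adding to each twin effect its part of the remainder term lowers this to at most $\arcsin(\rho)/\pi$. This value is minimax among all identifiable rules when the confounder has dimension at least two, and within a factor of two of minimax in dimension one. For the ranking of the two paths, the minimax error is $1/2$ for every $\rho>0$, although squared-exponential and Matérn fields admit the bound $\arcsin(\sqrt2\rho)/\pi$ when $\rho<1/\sqrt2$.

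## 1 Introduction

Path analysis divides the effect of an exposure $A$ on an outcome $Y$ among the routes that connect them. When a variable $Z$ is affected by the exposure and confounds the relation between a mediator $M$ and the outcome, it is a recanting witness. The natural PSEs along $A\to Z\to Y$ and $A\to Z\to M\to Y$ are then not identified (Avin et al., 2005), because they depend on the joint law of the two counterfactual values of $Z$.

One response is to restrict that joint law, for instance by assuming independence (Robins and Richardson, 2010) or by varying a cross-world correlation (Daniel et al., 2015). A second is to bound the effects over all joint laws. Miles et al. (2017) did this by linear programming, and Levis and Bonvini (2026) obtained sharp bounds for a general witness by optimal transport. A third is to change the estimand. The recanting-twin PSEs of Díaz (2024) and Vo et al. (2024) replace one occurrence of the witness by an independent draw, and are identified.

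Randomized effects can point the wrong way. Yu et al. (2024) expressed the gap between natural and randomized interventional effects as a covariance and exhibited sign reversals. Levis and Bonvini (2026) gave a binary example in which both twin effects have the wrong sign. Le et al. (2026) measured how often this happens on a grid of parametric models. They report sign disagreement in 5% to 43% of settings, and ranking disagreement that can exceed 50%. They also found that the remainder term of the twin decomposition did not predict either event.

These frequencies suggest questions that neither examples nor bounds answer. Is a twin effect always a better guide to the natural sign than a coin toss? What is the smallest error frequency that an identifiable effect can guarantee, and which effect attains it? Is ranking harder than signing?

In this paper, we study these questions for normal witness and mediator models like those of Le et al., replacing their grid of outcome models by a stationary random regression surface. The approach is in the spirit of Pavlides and Perlman (2009), who computed the probability of Simpson's paradox in a random table. Section 2 defines the effects and the model. Section 3.1 determines when twins are at least as good as a coin toss. Section 3.2 gives the minimax result for signs, Section 3.3 treats ranking, and Section 3.4 gives a numerical example. Section 4 discusses implications and limitations. Proofs are in the appendices.

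## 2 Path-specific effects under a random outcome regression

Let $A$ be binary, with levels $a$ and $a^*$, and assume a non-parametric structural equation model with independent errors for $(A,Z,M,Y)$. We work without baseline covariates, or within one stratum of them. Natural and twin effects coincide along $A\to Y$ and $A\to M\to Y$, so we consider only

- $P_2: A\to Z\to Y$, and
- $P_3: A\to Z\to M\to Y$.

### 2.1 Natural and recanting-twin path-specific effects

Write $Z_1=Z(a)$ and $Z_0=Z(a^*)$, and define
$$\mu(z,m)=\mathrm E\,Y(a^*,z,m),\qquad f(z,z')=\mathrm E\,\mu(z,M(a,z')).$$
We call $\mu$ the *outcome surface*. Let the twins $T_0,T_1$ have the laws of $Z_0,Z_1$ and be independent of everything else. By independence of the errors, $\mathrm E\,Y(a^*,X,M(a,X'))=\mathrm Ef(X,X')$ whenever $X,X'\in\{Z_0,Z_1,T_0,T_1\}$. The natural and twin effects are
$$\begin{aligned}
\psi^{ne}_{P_2}&=\mathrm E\{f(Z_1,Z_1)-f(Z_0,Z_1)\},&\psi^{ne}_{P_3}&=\mathrm E\{f(Z_0,Z_1)-f(Z_0,Z_0)\},\\
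\psi^{rt}_{P_2}&=\mathrm E\{f(Z_1,T_1)-f(Z_0,T_1)\},&\psi^{rt}_{P_3}&=\mathrm E\{f(T_0,Z_1)-f(T_0,Z_0)\}.
\end{aligned}$$
In any system of effects, the ranking of the two paths is the sign of $\psi_\Delta=\psi_{P_2}-\psi_{P_3}$.

### 2.2 Completed twin effects

The twin decomposition leaves a remainder $\psi_{P_2\vee P_3}=r_2+r_3$, where
$$r_2=\mathrm E\{f(Z_1,Z_1)-f(Z_1,T_1)\},\qquad r_3=\mathrm E\{f(T_0,Z_0)-f(Z_0,Z_0)\}.$$
Both terms are identified. We call
$$\psi^{ct}_{P_j}=\psi^{rt}_{P_j}+r_j,\qquad j=2,3,$$
the *completed twin effects*. They are the values that the natural effects would take if $Z_0$ and $Z_1$ were independent, so the functional goes back to Robins and Richardson (2010). Our interest is in its behavior when independence is false.

### 2.3 The model and the error probability

Except in Proposition 3, $(Z_0,Z_1)$ is jointly normal in $\mathbb R^d\times\mathbb R^d$, with
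$$\mathrm E(Z_1-Z_0)=\alpha,\qquad \operatorname{Var}(Z_b)=\Sigma_b,\qquad \operatorname{Cov}(Z_0,Z_1)=\Gamma.$$
The mediator may be a vector, and
$$M(a,z)=\beta_0+\beta z+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Omega).$$
The matrices $\Sigma_0,\Sigma_1,\Omega$ are positive definite, and $\beta\alpha\ne0$. The observed-data distribution does not depend on $\Gamma$.

The surface $\mu$ is drawn once for the whole population from a stationary Gaussian field, assumed measurable and mean-square continuous. Each effect is then a random variable. We write $\mathbb P$ and $\mathbb E$ for probability and expectation over this draw. The error probability of a quantity $\hat\psi$ for a target $\psi$ is
$$\operatorname{err}(\hat\psi,\psi)=\mathbb P(\hat\psi\psi<0)+\tfrac12\,\mathbb P(\hat\psi=0,\ \psi\ne0).$$
Reporting zero thus counts as tossing a coin.

An *identifiable rule* is any measurable, possibly randomized, real function of the observed-data distribution. It may be non-linear and may use knowledge of the law of $\mu$. It cannot use $\Gamma$.

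We say that the witness is *homoscedastic* if $\Sigma_0=\Sigma_1$. In that case we choose coordinates in which both equal $I$. The operator norm $\|\Gamma\|$ is then the largest canonical correlation between $Z_0$ and $Z_1$. A stationary surface is *isotropic* if the covariance of $\mu(z,m)$ and $\mu(\tilde z,\tilde m)$ depends only on $|z-\tilde z|$ and $m-\tilde m$. For $d=1$, this only asks that the covariance be even in $z-\tilde z$.

## 3 Error probabilities for sign and ranking

### 3.1 Recanting twins compared with a coin toss

We first allow all stationary Gaussian surfaces. The worst-case error of a twin effect is then either at most one half or equal to one.

**Proposition 1.** *Assume the model of Section 2.3.*

*(a) One has $\operatorname{err}(\psi^{rt}_{P_2},\psi^{ne}_{P_2})\le1/2$ for every stationary Gaussian surface if and only if*
$$\Sigma_0=\Sigma_1\qquad\text{or}\qquad(\Sigma_1-\Gamma)\beta^\top=0.$$

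*(b) One has $\operatorname{err}(\psi^{rt}_{P_3},\psi^{ne}_{P_3})\le1/2$ for every stationary Gaussian surface if and only if*
$$\beta\Sigma_0\beta^\top=\beta\Sigma_1\beta^\top\qquad\text{or}\qquad(\Sigma_0-\Gamma)\beta^\top=0.$$

*(c) For a homoscedastic witness, $\operatorname{err}(\psi^{rt}_\Delta,\psi^{ne}_\Delta)\le1/2$ for every stationary Gaussian surface if and only if $\beta(Z_1-Z_0)$ is almost surely constant.*

*In each of (a)–(c), if the condition fails, some stationary Gaussian surface has error probability one.*

*(d) For a homoscedastic witness, every $\Gamma$ and $j=2,3$, the supremum of $\operatorname{err}(\psi^{rt}_{P_j},\psi^{ne}_{P_j})$ over isotropic Gaussian surfaces is exactly $1/2$.*

For a scalar witness, both twin signs are therefore guaranteed to be at least as good as a coin toss exactly when the exposure leaves the variance of the witness unchanged. This can be checked from data, and the guarantee holds whatever the cross-world correlation. The same guarantee for ranking then requires, in addition, a constant individual effect of $A$ on $Z$. The proof, given in Appendix B, compares the two effects one Fourier frequency at a time.

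### 3.2 A minimax rule for the sign

By Proposition 1(d), twins can be nearly uninformative about the natural sign even when the cross-world correlation is small. Completing them removes this defect.

**Proposition 2.** *Assume the model of Section 2.3 with a homoscedastic witness. Let $0\le\rho<1$ and $j\in\{2,3\}$.*

*(a) For every isotropic Gaussian surface and every $\Gamma$ with $\|\Gamma\|\le\rho$,*
$$\mathbb E\{(\psi^{ne}_{P_j}-\psi^{ct}_{P_j})^2\}\le\rho^2\,\mathbb E\{(\psi^{ct}_{P_j})^2\}\tag{1}$$
*and*
$$\operatorname{err}(\psi^{ct}_{P_j},\psi^{ne}_{P_j})\le\frac{\arcsin\rho}{\pi}.\tag{2}$$

*(b) Let $d\ge2$ and $\epsilon>0$. There is an isotropic Gaussian surface for which every identifiable rule $\hat\psi$ satisfies*
$$\sup_{\|\Gamma\|\le\rho}\operatorname{err}(\hat\psi,\psi^{ne}_{P_j})\ge\frac{\arcsin\rho}{\pi}-\epsilon.$$
*For $d=1$, the same holds with $\arcsin(\rho)/(2\pi)$ in place of $\arcsin(\rho)/\pi$.*

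The bound does not involve the dimension, the size of the exposure effect, the mediator slope or the roughness of the surface. The completed effect uses neither $\rho$ nor the law of the surface. For $d\ge2$, it is thus minimax for all $\rho$ at once.

The proof of (1) uses only the mean and covariance of the surface. It therefore also covers non-Gaussian isotropic surfaces, such as the expit of an isotropic Gaussian field for a binary outcome.

The upper bounds extend to witnesses that are not normal.

**Proposition 3.** *Keep the mediator model, and let*
$$Z_b=\alpha_0+b\alpha+L(\rho)+L_b(1-\rho),\qquad b=0,1,$$
*where $0\le\rho<1$ and $L,L_0,L_1$ are independent copies of a symmetric Lévy process in $\mathbb R^d$. For $j=2,3$, one has $\operatorname{err}(\psi^{rt}_{P_j},\psi^{ne}_{P_j})\le1/2$ for every stationary Gaussian surface, and (1) and (2) hold for every isotropic one.*

Here the two counterfactual values share a fraction $\rho$ of their noise. The noise may have any symmetric infinitely divisible law, including the Laplace, logistic and Student laws. Propositions 2 and 3 are proved in Appendix C.

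### 3.3 Ranking of the two paths

The sign error in (2) tends to zero with $\rho$. Over the same class of surfaces, nothing similar is possible for ranking.

**Proposition 4.** *Assume the model of Section 2.3 with a homoscedastic witness. Let $J\subset(-1,1)$ be any interval of positive length, and let $\epsilon>0$. There is an isotropic Gaussian surface for which every identifiable rule satisfies*
$$\sup_{\Gamma=\gamma I,\ \gamma\in J}\operatorname{err}(\hat\psi,\psi^{ne}_\Delta)\ge\tfrac12-\epsilon.$$

A coin toss is therefore minimax for ranking, however narrow the range of cross-world correlations. The surfaces in the proof oscillate in $m$ at a frequency matched to the exposure effect. The usual covariance families behave better.

**Proposition 5.** *Assume the model of Section 2.3 with a homoscedastic witness and $\|\Gamma\|\le\rho<1/\sqrt2$. Suppose that the covariance of the Gaussian surface is a positive mixture of the functions*
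$$\exp\{-\tfrac12s|z-\tilde z|^2-\tfrac12(m-\tilde m)^\top\Lambda(m-\tilde m)\},\qquad s\ge0,\quad\Lambda\succeq0.\tag{3}$$
*Then $\operatorname{err}(\psi^{ct}_\Delta,\psi^{ne}_\Delta)\le\arcsin(\sqrt2\rho)/\pi$.*

These mixtures include the squared-exponential, Matérn and rational quadratic covariances, with one length scale for $z$ and another for $m$. Propositions 4 and 5 are proved in Appendix D.

### 3.4 A numerical example

Take scalar $Z$ and $M$ with $\Sigma_0=\Sigma_1=\Omega=1$, $\alpha=0.5$ and $\beta=3$. Let the surface have covariance (3) with $s=\Lambda=1$. The table gives the probability of a sign error along $P_2$ at the four correlations used by Le et al. (2026). The entries come from the closed forms in Appendix A.

| Cross-world correlation $\Gamma$ | $-0.75$ | $-0.20$ | $0.20$ | $0.75$ |
|---|---|---|---|---|
| Recanting twin | 38% | 35% | 33% | 27% |
| Completed twin | 12% | 3% | 3% | 17% |
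| Bound (2) | 27% | 6% | 6% | 27% |

As in their simulation, the twin error stays below one half and falls as the correlation rises. Completion reduces it at all four values.

## 4 Discussion

For a homoscedastic normal witness, a linear mediator and a stationary Gaussian surface, recanting twins are never worse than a coin toss at signing the natural PSEs. In the worst case they are also no better. For isotropic surfaces, the two parts of the remainder supply a correction that is minimax when $d\ge2$.

This is consistent with the finding of Le et al. (2026) that the remainder does not predict disagreement, because its two parts can cancel. In their all-continuous scenario, $f(z,z')$ is $\kappa zz'$ plus additive terms, for a constant $\kappa$, and the witness has unit variance. Then $r_2=\kappa$ and $r_3=-\kappa$, so the remainder is identically zero, while $\psi^{ne}_{P_2}-\psi^{rt}_{P_2}=\kappa(1-\Gamma)$. We therefore suggest reporting $r_2$ and $r_3$ separately.

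Completion is not an improvement in every model. In the bilinear example, the original twin is closer to the natural effect when $\Gamma>1/2$. If $Z_0=Z_1$, the natural and twin effects vanish but the completed effects need not. This failure of the sharp null criterion cannot occur when $\|\Gamma\|<1$. The law of $(Z_0,Z_1)$ then has the same null sets as the product of its margins, so an almost sure sign of the individual natural contrast passes to the completed effect.

The results have several limitations. The probabilities refer to a distribution over outcome surfaces and do not certify the sign in a given study; the bounds of Levis and Bonvini (2026) serve that purpose. Stationarity excludes a known systematic trend, and the finite grid of Le et al. is not itself a stationary Gaussian field. The assumed form of the cross-world law and the bound $\rho$ cannot be tested. Finally, for a scalar witness we have determined the minimax sign error only to within a factor of two.

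## Appendix A. Spectral expressions for the effects

By Bochner's theorem, the covariance of a stationary surface is
$$\int e^{i\omega^\top(z-\tilde z)+i\eta^\top(m-\tilde m)}\,S(d\omega,d\eta)$$
for a finite symmetric measure $S$, and every such measure defines a stationary Gaussian surface. Isotropy means that $S$ is invariant under orthogonal transformations of $\omega$ with $\eta$ fixed.

Each effect has the form $\int\mu\,d\nu$ for a finite signed measure $\nu$ of total mass zero. The effects are therefore jointly normal with mean zero. By Fubini's theorem, the covariance of two effects is $\int\operatorname{Re}(\hat\nu\,\overline{\hat\nu'})\,dS$, where hats denote Fourier transforms. This representation is standard for kernel embeddings (Sriperumbudur et al., 2010).

Put $\xi=\beta^\top\eta$, $u=\omega^\top\alpha$ and $v=\xi^\top\alpha$, and define
$$g_b=e^{-\omega^\top\Sigma_b\xi},\quad h=e^{-\omega^\top\Gamma\xi},\quad p=e^{-\omega^\top(\Sigma_1-\Sigma_0)\omega/2},\quad q=e^{\xi^\top(\Sigma_1-\Sigma_0)\xi/2}.$$
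Let $c(\omega,\eta)$ be the characteristic function of $(Z_0,M(a,T_1))$. It never vanishes, since
$$|c|^2=\exp(-\omega^\top\Sigma_0\omega-\xi^\top\Sigma_1\xi-\eta^\top\Omega\eta).$$
Call $\hat\nu/c$ the *symbol* of an effect. The formula for a normal characteristic function gives the following symbols.

| | $P_2$ | $P_3$ |
|---|---|---|
| Natural | $pg_1e^{iu}-h$ | $h-qg_0e^{-iv}$ |
| Recanting twin | $pe^{iu}-1$ | $1-qe^{-iv}$ |
| Completed twin | $pg_1e^{iu}-1$ | $1-qg_0e^{-iv}$ |

For a homoscedastic witness, $p=q=1$ and $g_0=g_1=g:=e^{-\omega^\top\xi}$.

Covariances of effects are real inner products of symbols under the *weighted measure* $\tilde S=|c|^2S$. Any finite symmetric measure with compact support is the weighted measure of some surface. In the homoscedastic case, $\tilde S$ is invariant under orthogonal transformations of $\omega$ exactly when $S$ is.

We repeatedly use the formula of Sheppard (1899). For jointly normal $X,X'$ with mean zero and positive variances,
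$$\mathbb P(XX'<0)=\pi^{-1}\arccos\{\operatorname{corr}(X,X')\}.\tag{4}$$
In particular, a non-negative covariance gives an error probability of at most $1/2$. By the definition of err, this remains true if either variance is zero.

**A family of isotropic surfaces.** Since $\beta\alpha\ne0$, we can fix $\eta_0$ such that $w=\beta^\top\eta_0$ is a unit vector with $w^\top\alpha\ne0$. For $r,t\ge0$, let $\tilde S_{r,t}$ be the law of $(\omega,\eta)=(r\theta,\pm t\eta_0)$. Here $\theta$ is uniform on the unit sphere of $\mathbb R^d$ and the sign is an independent fair coin.

**The example of Section 3.4.** After normalization, $\tilde S$ makes $\omega$ and $\xi$ independent centered normals with variances $1/3$ and $3/7$. Hence, for $|x|\le2$,
$$F(x):=\int g^x\,d\tilde S=(1-x^2/7)^{-1/2},\qquad G(x):=\int g^x\cos u\,d\tilde S=F(x)e^{-F(x)^2/24}.$$
The natural $P_2$ effects at correlations $\gamma$ and $\gamma'$ have covariance
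$$F(2)+F(\gamma+\gamma')-G(1+\gamma)-G(1+\gamma'),$$
and the completed effect corresponds to correlation zero. With $H=F-G$, the twin effect has variance $2H(0)$ and covariance $H(1)+H(\gamma)$ with the natural effect. Formula (4) gives the table.

## Appendix B. Proof of Proposition 1

**Sufficiency in (a)–(c).** If $\Sigma_0=\Sigma_1$, then $p=1$ and
$$\operatorname{Re}\{(g_1e^{iu}-h)(e^{-iu}-1)\}=\tfrac12(g_1+h)\,|e^{iu}-1|^2\ge0.\tag{5}$$
If $(\Sigma_1-\Gamma)\beta^\top=0$, then $g_1=h$, and the natural symbol is $h$ times the twin symbol. In both cases the covariance is non-negative, which proves sufficiency in (a).

The conditions in (b) give $q=1$ or $g_0=h$, and the same two calculations apply.

For (c), note first that $\beta(Z_1-Z_0)$ is constant if and only if $(I-\Gamma)\beta^\top=0$. Indeed, its covariance with $Z_0$ is $(\Gamma-I)\beta^\top$, and its variance is $\beta(2I-\Gamma-\Gamma^\top)\beta^\top$. The natural and twin symbols of $\psi_\Delta$ are
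$$g(e^{iu}+e^{-iv})-2h\qquad\text{and}\qquad e^{iu}+e^{-iv}-2.\tag{6}$$
Under the condition we have $g=h$, so the first is a positive multiple of the second.

**Necessity in (a)–(c).** It is enough to find one frequency at which the two symbols are real, non-zero and of opposite signs. A measure $S$ supported on that frequency and its negative then gives correlation $-1$. We use the fact that a non-zero polynomial cannot vanish on infinitely many parallel hyperplanes.

Suppose that both conditions in (a) fail. Then
$$\omega\mapsto\{\omega^\top(\Sigma_1-\Sigma_0)\omega\}\,|\omega^\top(\Sigma_1-\Gamma)\beta^\top|^2$$
is a non-zero polynomial. Choose $\omega$ with $u\in2\pi\mathbb Z$ at which it does not vanish. The twin symbol is $p-1\ne0$. As $\eta$ varies, $g_1/h$ takes every positive value, so the natural symbol $pg_1-h$ can be given the opposite sign.

For (b), choose in the same way an $\eta$ with $v\in2\pi\mathbb Z$, $q\ne1$ and $(\Sigma_0-\Gamma)\xi\ne0$. As $\omega$ varies, $g_0/h$ takes every positive value. Hence $h-qg_0$ can be given the sign opposite to $1-q$.

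For (c), choose $\eta$ with $v\in\pi/3+2\pi\mathbb Z$ and $(I-\Gamma)\xi\ne0$. The set of $\omega$ with $u\in\pi/3+2\pi\mathbb Z$ comes within a fixed distance of every point of $\mathbb R^d$. It therefore contains an $\omega$ with $\omega^\top(I-\Gamma)\xi<-\log2$. At that frequency, the symbols (6) are $g-2h>0$ and $-1$.

**Part (d).** The upper bound follows from (a) and (b). For the lower bound along $P_2$, fix $r$ with $0<r|\alpha|<\pi$. Under $\tilde S_{r,t}$, the twin effect has a variance $V>0$ that does not depend on $t$. Let $V_t$ be the variance of the natural effect. By (5),
$$V_t\ge\tfrac14\int g^2|e^{iu}-1|^2\,d\tilde S_{r,t}\longrightarrow\infty\qquad(t\to\infty),$$
because $g=e^{\mp rt\,\theta^\top w}$, and $\theta^\top w$ and $e^{iu}-1$ are almost surely non-zero.

At $t=0$, the two symbols coincide. Now use the weighted measure $\tilde S_{r,0}+V_t^{-1/2}\tilde S_{r,t}$. The natural effect has variance $V+V_t^{1/2}$, and the twin effect has variance at least $V$. By the Cauchy–Schwarz inequality, their covariance lies in $[0,V+V^{1/2}]$. The correlation thus tends to zero, and the error tends to $1/2$.

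For $P_3$, fix $t$ with $0<t|w^\top\alpha|<\pi$ and exchange the roles of $r$ and $t$. ∎

## Appendix C. Proofs of Propositions 2 and 3

**Proposition 2(a).** For $y\in\mathbb R^d$, expand the exponentials and average over $\omega=r\theta$, with $\theta$ uniform on the unit sphere. This gives
$$\mathrm E_\theta\{(e^{-r\theta^\top y}-1)^2\}=\sum_{n\ge1}\frac{4^n-2}{(2n)!}\,r^{2n}|y|^{2n}\,\mathrm E_\theta(\theta_1^{2n}).\tag{7}$$
All coefficients are non-negative, and $|\Gamma\xi|^{2n}\le\rho^2|\xi|^{2n}$ for $n\ge1$. Apply (7) with $y=\Gamma\xi$ and with $y=\xi$, and integrate using isotropy. We obtain
$$\int(h-1)^2\,d\tilde S\le\rho^2\int(g-1)^2\,d\tilde S.\tag{8}$$

For either path, the natural and completed symbols differ by $\pm(h-1)$. The completed symbols $ge^{iu}-1$ and $1-ge^{-iv}$ both have modulus at least $|g-1|$. This proves (1).

If the completed effect has variance zero, so does the natural effect, and the error is zero. Otherwise, (1) places the natural effect in the $L^2(\mathbb P)$ ball with center $\psi^{ct}_{P_j}$ and radius $\rho\|\psi^{ct}_{P_j}\|$. Every point of that ball makes an angle of at most $\arcsin\rho$ with its center. Formula (4) gives (2).

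**Proposition 2(b).** Let $N_+$ and $N_-$ be the natural effects for the same surface under two cross-covariances $\Gamma_+$ and $\Gamma_-$. An identifiable rule can be taken to have the same value in both models. On the event $N_+N_-<0$, its two losses sum to one. Hence
$$\max_\pm\operatorname{err}(\hat\psi,N_\pm)\ge\tfrac12\,\mathbb P(N_+N_-<0).\tag{9}$$

Let $d\ge2$. Choose a unit vector $w'$ orthogonal to $w$, and set
$$\Gamma_\pm=\rho\big(\rho w\pm\sqrt{1-\rho^2}\,w'\big)w^\top.$$
These matrices have norm $\rho$, so they are valid cross-covariances. The vectors
$$y_\pm=(I-\Gamma_\pm)w=\sqrt{1-\rho^2}\,\big(\sqrt{1-\rho^2}\,w\mp\rho w'\big)$$
are non-zero and make an angle of $2\arcsin\rho$.

For $P_2$, use $\tilde S_{r,t}$ with $r=t^{-2}$, and let $t\to\infty$. Uniformly on the support,
$$ge^{iu}-h=-\omega^\top(I-\Gamma_\pm)\xi+O(t^{-2}).$$
Up to a sign common to both models, the leading term is $t^{-1}\theta^\top y_\pm$. Since $\mathrm E_\theta(\theta\theta^\top)=I/d$, the correlation of $N_+$ and $N_-$ tends to $\cos(2\arcsin\rho)$. Equations (4) and (9) give the claim. For $P_3$, take $t=r^{-2}$ and let $r\to\infty$. Then $h-ge^{-iv}=\omega^\top(I-\Gamma_\pm)\xi+O(r^{-2})$, and the limit is the same.

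Now let $d=1$ and $\Gamma_\pm=\pm\rho$. For $P_2$, fix $t=|\alpha|/\sqrt{1-\rho^2}$ and let $r\to0$. The natural symbol divided by $\omega$ tends to $i\alpha-(1\mp\rho)\xi$. The limiting correlation is therefore
$$\frac{\alpha^2+(1-\rho^2)t^2}{\sqrt{\{\alpha^2+(1-\rho)^2t^2\}\{\alpha^2+(1+\rho)^2t^2\}}}=\sqrt{1-\rho^2}.$$
Equations (4) and (9) give the lower bound $\arcsin(\rho)/(2\pi)$ in the limit. For $P_3$, exchange $r$ and $t$; the symbol divided by $\xi$ tends to $i\alpha+(1\mp\rho)\omega$. ∎

**Proposition 3.** Write $\mathrm E\,e^{i\omega^\top L(t)}=e^{-t\Psi(\omega)}$, where $\Psi$ is real and even. The characteristic function $c$ again never vanishes, and $|c|$ is even in $\omega$. The table of symbols holds with $p=q=1$, $g_0=g_1=e^x$ and $h=e^{\rho x}$, where
$$x=x(\omega,\xi)=\Psi(\omega)+\Psi(\xi)-\Psi(\omega+\xi).$$
Identity (5) and its counterpart for $P_3$ give the claim about twin effects.

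For the completed effects, it suffices to prove (8). Let $x'=x(-\omega,\xi)$, and let $\Pi$ be the Lévy measure. In the Lévy–Khintchine formula the Gaussian part cancels from $x+x'$, leaving
$$x+x'=2\int(1-\cos\omega^\top y)(1-\cos\xi^\top y)\,\Pi(dy)\ge0.$$
Put $D(x)=\rho^2(e^x-1)^2-(e^{\rho x}-1)^2$. Then $D(0)=0$. For $x\ge0$, convexity gives $e^{\rho x}-1\le\rho(e^x-1)$, and so
$$D'(x)=2\rho\{\rho(e^x-1)e^x-(e^{\rho x}-1)e^{\rho x}\}\ge0.$$
Also $D(x)+D(-x)\ge0$, by (7) with $d=1$.

If $x$ and $x'$ are both non-negative, then $D(x)+D(x')\ge0$. If, say, $x'<0$, then $x\ge-x'>0$, and
$$D(x)+D(x')\ge D(-x')+D(x')\ge0.$$
Since $\tilde S$ is invariant under $\omega\mapsto-\omega$, we conclude that $\int D(x)\,d\tilde S\ge0$, which is (8). ∎

## Appendix D. Proofs of Propositions 4 and 5

**Proposition 4.** Choose distinct $\gamma_1,\dots,\gamma_n\in J$, and let $N_k$ be $\psi^{ne}_\Delta$ under $\Gamma=\gamma_kI$. Fix $\sigma>0$. Let $t\to\infty$ through values for which $tw^\top\alpha$ is an odd multiple of $\pi$.

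Take $\tilde S$ to be the law of independent $\omega\sim\mathcal N(0,\sigma^2t^{-2}I)$ and $\eta=\pm t\eta_0$. When $t^2>2\sigma^2$, the measure $|c|^{-2}\tilde S$ is finite, so it defines an isotropic surface.

On the support, $e^{-iv}=-1$. By (6), the symbol of $N_k$ is
$$g(e^{iu}-1)-2g^{\gamma_k},\qquad\text{where }\log g\sim\mathcal N(0,\sigma^2).$$
The squared norm of the first term is at most $(\int g^4d\tilde S\int u^4d\tilde S)^{1/2}$, which tends to zero. Lognormal moments then give
$$\operatorname{corr}(N_k,N_l)\longrightarrow\exp\{-\sigma^2(\gamma_k-\gamma_l)^2/2\}.$$

Let $s_k$ be the sign of $N_k$. By (4), taking first $\sigma$ and then $t$ large ensures that $\mathbb E(s_ks_l)\le1/n$ for all $k\ne l$. The mean $\bar s$ of the signs then satisfies $\mathbb E(\bar s^2)\le2/n$.

An identifiable rule has the same sign $\hat s\in\{-1,0,1\}$ in all $n$ models, and its loss in model $k$ is $(1-\hat ss_k)/2$. Therefore
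$$\max_k\operatorname{err}(\hat\psi,N_k)\ge\tfrac12-\tfrac12\mathbb E|\bar s|\ge\tfrac12-(2n)^{-1/2}.$$
Taking $n$ large completes the proof. ∎

**Proposition 5.** The natural and completed symbols of $\psi_\Delta$ differ by $2(1-h)$. By (8) and the angle argument of Appendix C, it suffices to prove
$$\int|g(e^{iu}+e^{-iv})-2|^2\,d\tilde S\ge2\int(g-1)^2\,d\tilde S.\tag{10}$$
Both sides are linear in $\tilde S$. We may thus take a single covariance (3) and normalize $\tilde S$ to be a probability measure.

Weighting a centered normal law by $e^{-|x|^2}$ turns each eigenvalue $\lambda$ of its covariance into $\lambda/(1+2\lambda)<1/2$. After a common rotation of $\omega$, $\xi$ and $\alpha$, all coordinates $\omega_i$ and $\xi_i$ are therefore independent centered normals under $\tilde S$. Their variances are $\sigma^2<1/2$ and $\tau_i^2<1/2$.

Put $\kappa_i=\sigma^2\tau_i^2$ and $F_k=\int g^k\,d\tilde S$ for $k=1,2$. Under the probability measure $g^k\tilde S/F_k$, the pairs $(\omega_i,\xi_i)$ are independent and centered normal, with covariance
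$$\frac1{1-k^2\kappa_i}\begin{pmatrix}\sigma^2&-k\kappa_i\\-k\kappa_i&\tau_i^2\end{pmatrix}.$$
Write $\operatorname{Var}_k$ for variance under this measure. Since $\sigma^2+\tau_i^2<1$,
$$\operatorname{Var}_2(\omega_i+\xi_i)=\frac{\sigma^2+\tau_i^2-4\kappa_i}{1-4\kappa_i}\le\sigma^2+\tau_i^2\le\operatorname{Var}_1(\omega_i)+\operatorname{Var}_1(\xi_i).$$
Multiplying by $\alpha_i^2$ and summing gives $\operatorname{Var}_2(u+v)\le\operatorname{Var}_1(u)+\operatorname{Var}_1(v)$.

Set $x=e^{-\operatorname{Var}_1(u)/2}$ and $y=e^{-\operatorname{Var}_1(v)/2}$, both in $(0,1]$. Then
$$\int g\cos u\,d\tilde S=F_1x,\qquad\int g\cos v\,d\tilde S=F_1y,\qquad\int g^2\cos(u+v)\,d\tilde S\ge F_2xy.$$
Half the difference between the two sides of (10) is
$$\begin{aligned}
\int\{g^2\cos(u+v)-2g(\cos u+\cos v-1)+1\}\,d\tilde S
&\ge F_2xy-2F_1(x+y-1)+1\\
&=(F_2-2F_1+1)xy+2F_1(1-x)(1-y)+(1-xy).
\end{aligned}$$
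Each term is non-negative, because $F_2-2F_1+1=\int(g-1)^2\,d\tilde S$. This proves (10). ∎
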